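\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\bit}{\{0,1\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LDS}{\mathsf{LDS}}
\newcommand{\RR}{\mathsf{RR}}
\newcommand{\Ball}{\mathrm{Ball}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{Computational Differential Privacy Without a Promise: Randomized Response Is Optimal Against Subexponential Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ghazi, Ilango, Kamath, Kumar, and Manurangsi (FOCS 2023) separated computational from statistical differential privacy using a mechanism that outputs a circuit recognizing a small set around the dataset. Their mechanism is useful only for datasets promised to lie in a cryptographically sparse set. We ask how small the recognized set can be when the dataset consists of $n$ uniformly random bits.

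Randomized response gives a set of size $2^{(H(p)+o(1))n}$, where $p=1/(1+e^\eps)$ and $H$ is the binary entropy. We prove unconditionally that this exponent is optimal for every mechanism that is private against circuits of size $\exp(O(\sqrt n\log n))$. The same argument breaks any mechanism that outputs a set of diameter $\tau$, using $\exp(O(\sqrt\tau\log\tau))$ membership queries, provided that every valid dataset has enough valid neighbors. For a suitable promise, with privacy required among valid datasets, we show that the square root is tight.

Any such attack must be highly adaptive. We give an efficient promise-free mechanism of diameter $n^{0.9}$ that is private against $n^{0.3-o(1)}$ rounds of queries, where one round was known before. Whether that diameter is achievable against all polynomial-time adversaries remains open.
\end{abstract}

\section{Introduction}

Statistical differential privacy (SDP) \cite{DMNS} protects a dataset from every observer, while computational differential privacy (CDP) \cite{BNO,MPRV} protects it from efficient ones. For a trusted curator whose output is low-dimensional, the relaxation gains essentially no accuracy \cite{GKY,BCV}. Ghazi, Ilango, Kamath, Kumar, and Manurangsi \cite{GIKKM} showed, under cryptographic assumptions, that it can gain a great deal when the output is a circuit. On a dataset $x\in\bit^n$, their mechanism publishes a circuit that accepts $x$ and accepts nothing at distance more than $n^{0.9}$ from $x$.

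That guarantee comes with a promise: $x$ must be a preimage of a fixed value under a keyless hash function. The privacy proof depends on the adversary being unable to find new datasets that satisfy the promise. It therefore says nothing about the simplest model of data, in which the bits of $x$ are independent and uniform.

For such data there is a classical way to enclose $x$ in a small set. Randomized response \cite{War} flips each bit with probability $p=1/(1+e^\eps)$. The ball of radius $pn+n^{2/3}$ around the result contains $x$ with high probability and has $2^{(H(p)+o(1))n}$ elements.

\begin{question}\label{q:main}
Can privacy against bounded adversaries be used to enclose a random dataset in an efficiently recognizable set that is exponentially smaller than the ball given by randomized response?
\end{question}

This is a question about overfitting, since a small set containing $x$ is a test that the dataset passes and a fresh dataset almost never does. Under SDP, overfitting of this kind is limited by max-information bounds \cite{DFHPRR,RRST}. The underlying reason is that the posterior of $x$ is a strong Santha--Vazirani source: each bit remains uncertain given all the others \cite{MMPRTV}. Under CDP each bit is only hard to predict, and the posterior may be a point mass. Haitner, Mazor, Silbak, and Tsfadia \cite{HMST} showed that inner products condense such computational sources, which accounts for logarithmically many bits of entropy. Question~\ref{q:main} concerns linearly many.

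The standard arguments are exponentially expensive. Group privacy across distance $\tau$ needs the additive error $\delta$ to be $e^{-\Omega(\tau)}$, and searching the set can take time $e^{\Omega(\tau)}$. Daskalakis and Golowich \cite{DG} use random walks to predict a missing coordinate of a point in a small set with polynomially many oracle calls. Their advantage is inverse polynomial, which is compatible with privacy at constant $\eps$.

\smallskip\noindent\emph{Our Contributions.}
We answer Question~\ref{q:main} negatively for subexponential adversaries, with the exact constant in the exponent.

\begin{theorem}[Informal version of Theorem~\ref{thm:rr}]
No mechanism that is private against circuits of size $\exp(O(\sqrt n\log n))$ beats randomized response.
\end{theorem}

We also show that the answer is positive for query adversaries with a limited number of adaptive rounds, even if they make far more queries. Finally, we determine how much query security a set of diameter $\tau$ can offer when valid datasets are easy to reach from one another. The answer is $\exp(\tilde\Theta(\sqrt\tau))$.

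We do not resolve Question~4 of \cite{GIKKM}, which asks for diameter $n^{0.9}$ without a promise against polynomial-time adversaries. Our results show that any such mechanism is broken in size $\exp(n^{0.45+o(1)})$, and that a general black-box attack of polynomial size would need $n^{0.3-o(1)}$ rounds.

\smallskip\noindent\emph{Organization.}
Section~\ref{sec:overview} states the results and sketches the main proof. Section~\ref{sec:prelim} fixes definitions. Sections~\ref{sec:shallow} and~\ref{sec:together} prove the lower bounds, and Sections~\ref{sec:rounds} and~\ref{sec:tight} give the two mechanisms. Section~\ref{sec:conclusion} discusses open problems.

\section{Overview of the Results}\label{sec:overview}

Let $R\subseteq\bit^n$ be the set of valid datasets. We identify an output circuit with the set $S\subseteq R$ of valid datasets that it accepts. In the \emph{low diameter set} problem $\LDS_{\tau,R}$ of \cite{GIKKM}, the set $S$ is useful for $x\in R$ if $x\in S\subseteq\Ball_\tau(x)$, where $\Ball_\tau(x)$ is the Hamming ball. A mechanism is \emph{$\alpha$-useful} if this holds with probability at least $\alpha$ for every $x\in R$. We omit $R$ when it is the whole cube.

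A \emph{$q$-query} adversary makes at most $q$ membership queries to $S$. A \emph{$q$-bounded} adversary is in addition a circuit of size at most $qn^3$. Our attacks are bounded in this stronger sense, while our mechanisms withstand query adversaries of any size.

\subsection{Lower Bounds}

\begin{theorem}[Main Result]\label{thm:rr}
For all $\eps,\alpha,\gamma>0$ there are $\delta,C>0$ such that the following holds for $n\ge C$. Let $M$ be $(\eps,\delta)$-private against $\exp(C\sqrt n\log n)$-bounded adversaries. Let $X\in\bit^n$ be uniform, $S\gets M(X)$, and $p=1/(1+e^\eps)$. Then
\[
\Pr\big[X\in S\text{ and }|S|\le 2^{(H(p)-\gamma)n}\big]<\alpha .
\]
\end{theorem}

Note that $\delta$ is a constant. By post-processing, the theorem applies to any set that is efficiently recognizable from the output $y$ of a mechanism with this level of security. For example, take the set of strings that a polynomial-size encoder and decoder, both given $y$, reproduce correctly. It follows that $y$ does not let them compress $X$ to $(H(p)-\gamma)n$ bits with success probability $\alpha$.

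For the next statement, view $R$ as an induced subgraph of the cube.

\begin{theorem}\label{thm:lds}
For all $\eps,\alpha>0$ there are $\delta,C>0$ such that the following holds. If $\tau\ge2$ and $R$ has minimum degree at least $C\tau$, then no $\alpha$-useful mechanism for $\LDS_{\tau,R}$ is $(\eps,\delta)$-private on $R$ against $\exp(C\sqrt\tau\log\tau)$-bounded adversaries.
\end{theorem}

\subsection{Mechanisms}

In the next two theorems, $0<\eps\le1$ and $0<\delta\le1/2$, and $C$ is an absolute constant.

\begin{theorem}\label{thm:rounds}
Suppose that
\[
\tau\ge C\eps^{-2}r^3\min\{r,\log(2/\delta)\}\log(qr/\delta).
\]
Then $\LDS_\tau$ has a $(1-\delta)$-useful mechanism that is $(\eps,\delta)$-private against adversaries making $q$ queries in $r$ rounds. Its output is an intersection of $r+1$ Hamming balls.
\end{theorem}

With $\tau=n^{0.9}$ and $q=1/\delta=n^{\log n}$, this allows $r=n^{0.3-o(1)}$ rounds. The construction of \cite{GIKKM} handles $r=1$. With $\tau=n^{0.99}$, it gives a set of size $2^{o(n)}$ that withstands $\exp(n^{0.94})$ queries in $n^{0.01}$ rounds. Thus Theorem~\ref{thm:rr} is false without polynomially many rounds.

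The square root in Theorem~\ref{thm:lds} cannot be improved.

\begin{theorem}\label{thm:tight}
Fix $D\ge2$, let $n$ be large, and let $\tau\le n^{1/4}$. There is a set $R\subseteq\bit^n$ of minimum degree at least $D\tau$ with the following property. Whenever
\[
\tau\ge C\eps^{-2}\log^2(q/\delta)\log^2(\tau/\delta),
\]
the problem $\LDS_{\tau,R}$ has a $1$-useful mechanism that is $(\eps,\delta)$-private on $R$ against $q$-query adversaries.
\end{theorem}

This is a statement about queries only. We do not bound the size of the output circuit, and privacy is claimed only for adjacent pairs in $R$, which is all that Theorem~\ref{thm:lds} assumes.

For ordinary CDP, we obtain a range of diameters in which the promise provably matters.

\begin{corollary}\label{cor:promise}
Fix $\eps,\alpha>0$. If $\tau=O((\log n/\log\log n)^2)$, then $\LDS_\tau$ has no $\alpha$-useful $\eps$-CDP mechanism with outputs of polynomial size. On the other hand, assume the keyless hash functions of \cite[Assumption 18]{GIKKM} and differing-inputs obfuscation of circuits for public-coin samplers \cite[Definition 20]{GIKKM}. If $R$ is the preimage of a hash value and $\tau=\omega(\log n)$, then $\LDS_{\tau,R}$ has a $(1-o(1))$-useful $\eps$-CDP mechanism.
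\end{corollary}

\subsection{The Attack}

Under SDP, let $\pi$ be the posterior of the dataset. The walk that moves from $u$ to a neighbor $v$ at rate $\sqrt{\pi(v)/\pi(u)}$ preserves $\pi$, and privacy says that these rates are bounded. Such a walk cannot be confined to a small set.

A bounded adversary must replace the likelihood ratio by a \emph{predictor}, which guesses which endpoint of an edge is the true dataset. This is circular. The predictor has to be accurate with respect to the future of the walk, and computing that future requires many calls to the predictor.

We settle for a predictor whose squared loss cannot be improved by more than $\eta$ with a $\poly(1/\eta)$-fold increase in cost. Along a geometric sequence of costs, all but $O(1/\eta)$ terms have this property. We show that such a predictor keeps the walk nearly stationary for $B=\Theta(1/\eta)$ steps.

We then join $B$ of these walks recursively. Each point gets an integer score that records how far one can travel from it. In a typical stage, either many points have a neighbor with a larger score, or the walk moves freely inside a level set of the score. In both cases the average score goes up. After $O(B)$ stages we have covered $\Omega(B^2)$ steps at cost $B^{O(B)}$. Importance weights make the accounting precise enough to recover the constant $H(p)$.

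Several ingredients are borrowed. Turning near-optimal squared loss into indistinguishability is the regularity argument of \cite{TTV}, and choosing a good size by pigeonhole appears in \cite{BGHKN}. Square-root rates are standard in sampling \cite{Zan}. Theorem~\ref{thm:rounds} reveals one hidden vector per round, as in Nemirovski's lower bound for parallel optimization \cite{Nem}. Theorem~\ref{thm:tight} adapts the nested dead ends of Hastings \cite{Has} and of Gily\'en and Vazirani \cite{GV}, which we modify so that moving the root is private.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, except that entropy is measured in bits. We write $|x-z|$ for Hamming distance, and datasets at distance one are \emph{adjacent}. We assume that $R$ has no isolated points. Let $Q$ be the simple random walk on $R$, so that $Q\varphi(x)$ is the average of $\varphi$ over the neighbors of $x$ in $R$. Let $\mu$ be the distribution on $R$ proportional to degree.

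\begin{definition}
A mechanism $M$ is \emph{$(\eps,\delta)$-private on $R$} against a class of adversaries if, for all adjacent $x,x'\in R$ and all $A$ in the class,
\[
\Pr[A^{M(x)}=1]\le e^\eps\Pr[A^{M(x')}=1]+\delta .
\]
\end{definition}

Adversaries are non-uniform, so they may depend on $x$ and $x'$. Circuits may also have gates for membership in $R$. If $R$ and $S$ are given by polynomial-size circuits, then a $q$-bounded adversary is an ordinary circuit of size $q\cdot\poly(n)$. By $\eps$-CDP we mean privacy with negligible $\delta$ against polynomial-size circuits that see the whole output.

\begin{fact}[Composition \cite{DMNS,DRV}]\label{fact:comp}
An adaptive composition of $k$ mechanisms, each $a$-SDP, is $ka$-SDP. For every $\delta>0$, it is also $(a\sqrt{2k\log(1/\delta)}+ka(e^a-1),\delta)$-SDP.
\end{fact}

The following bound is due to Samorodnitsky \cite{Sam}, and in asymptotic form to Friedman and Tillich \cite{FT}. We include a short proof.

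\begin{fact}\label{fact:fk}
Let $R=\bit^n$ and $0<p<1/2$. If $|\Gamma|\le2^{H(p)n}$, then the restriction $Q_\Gamma$ of $Q$ to $\Gamma$ has spectral norm at most $2\sqrt{p(1-p)}$.
\end{fact}

\begin{proof}
Let $\psi\ge0$ be a unit eigenvector for the top eigenvalue $\lambda$. Draw $Z$ from $\psi^2$ and put $a_i=\Pr[Z_i=1\mid Z_{-i}]$. Then $\lambda=\frac1n\sum_i\E\,2\sqrt{a_i(1-a_i)}$. Define $f$ by $f(2\sqrt{a(1-a)})=H(a)$. Its derivative at $\sech t$ is $t/(\log2\cdot\sinh t)$, so $f$ is increasing and convex (see also \cite{Woo}). Hence $f(\lambda)\le\frac1n\sum_iH(Z_i\mid Z_{-i})\le H(Z)/n\le H(p)$.
\end{proof}

\section{Private Sets Are Not Shallow}\label{sec:shallow}

Both lower bounds follow from one statement about sets that a random walk leaves quickly.

\begin{definition}
A set $S\subseteq R$ is \emph{$(\theta,d)$-shallow} if there is $\varphi:R\to[0,\infty)$ such that $1\le\varphi\le e^d$ on $S$, and $Q\varphi\le\theta\varphi$ at every point within Hamming distance $d^{2/3}$ of $S$.
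\end{definition}

\begin{theorem}\label{thm:shallow}
For all $\eps,\alpha>0$ and $0<\theta<\sech(\eps/2)$ there are $\delta,C>0$ such that the following holds for $d\ge C$. Let $M$ be $(\eps,\delta)$-private on $R$ against $\exp(C\sqrt d\log d)$-bounded adversaries. If $X\sim\mu$ and $S\gets M(X)$, then
\[
\Pr[X\in S\text{ and $S$ is $(\theta,d)$-shallow}]<\alpha .
\]
\end{theorem}

\subsection{Setup}

\noindent\emph{Parameters.}
Choose $\kappa$ with $\tanh(\eps/2)<\kappa<1$ such that $\zeta:=\sqrt{1-\kappa^2}-\theta$ is positive. Put $\rho=\sqrt{(1+\kappa)/(1-\kappa)}$. Small constants $h\le1/(2\rho)$ and $c_2\le1$ will be chosen in Lemma~\ref{lem:progress}, and a large integer $B$ at the end. Set
\[
c_1=h\zeta\alpha/12,\qquad \eta=c_2/B,\qquad N=\lceil5/\eta\rceil .
\]

\noindent\emph{States.}
We attach coins to datasets, so that randomized procedures become deterministic functions. A \emph{state} is a pair $u=(x,\xi)$ with $x\in R$ and $\xi\in[0,1]^{\mathbb N}$. We write $v\sim u$ if $v$ consists of a random neighbor of $x$ and independent uniform coins. Let $U$ consist of $X$ and independent uniform coins, and let $U'\sim U$. Functions of states may depend on $S$. We abbreviate $\E f(U)$ to $\E f$, and $\E g(U,U')$ to $\E g$.

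Every procedure reads a fixed finite set of coin positions. A new procedure can therefore take \emph{fresh coins} from positions not yet used. For a pair of states, it takes them from $\xi+\xi'\bmod1$, which does not depend on the order of the pair.

\smallskip\noindent\emph{Cost.}
A procedure has \emph{cost} $s$ if, for each fixed value of the coins, it is computed by an oracle circuit with at most $s$ queries to $S$ and size at most $sn^3B^{3B}$. Choosing a neighbor costs $O(1)$. So does any function of $B$ symbols from an alphabet of size $O(B)$, by table lookup. This covers all arithmetic below, and we need no assumptions about precision.

The pair $(U,U')$ is exchangeable when $S$ is ignored. We may apply privacy to each fixed pair of states and average. This gives
\begin{equation}\label{eq:priv}
\Pr[g(U,U')=1]\le e^\eps\Pr[g(U',U)=1]+\delta
\end{equation}
for every Boolean $g$ within the adversary's budget. We use privacy in no other way.

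\subsection{Predictors}

A \emph{predictor} is a function $b(u,v)=-b(v,u)$ whose values are multiples of $1/N$ in $[-1,1]$. Its \emph{loss} is $\E(1-b)^2$. Let $c_0$ be a large absolute constant, and put $s_0=c_0$ and $s_{k+1}=2c_0NBs_k$. Let $L_k$ be the infimum of the loss over predictors of cost $s_k$. Then $1\ge L_0\ge L_1\ge\dots\ge0$.

Stage $k$ is \emph{good} if $L_k-L_{k+1}\le\eta/2$. At most $2/\eta$ stages are not good. In stage $k$ we fix a predictor $b$ of cost $s_k$ and loss at most $L_k+\eta/2$.

Call $g(u,v)$ \emph{estimable} if it is the mean, over fresh coins, of an antisymmetric $\{-1,0,1\}$-valued function of cost $c_0Bs_k$. An antisymmetric estimate in $[-1,1]$ can be put in this form by outputting its sign with probability equal to its absolute value, and zero otherwise.

\begin{lemma}\label{lem:calib}
In a good stage, every estimable $g$ and every $t\in(0,1]$ satisfy
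\[
|\E[(1-b)g]|\le t\,\E g^2+\eta/t .
\]
In particular, $|\E[(1-b)g]|\le2\sqrt\eta$.
\end{lemma}

\begin{proof}
Let $\bar g$ be the average of $N$ independent estimates of $g$. Clip $b\pm t\bar g$ to $[-1,1]$ and round it toward zero to a multiple of $1/N$. This is a predictor of cost $s_{k+1}$. Sampling adds at most $1/N$ to the loss, clipping does not increase it, and rounding adds at most $4/N$. Hence
\[
L_{k+1}\le\E(1-b)^2\mp2t\,\E[(1-b)g]+t^2\,\E g^2+\eta .
\]
In a good stage $\E(1-b)^2\le L_{k+1}+\eta$, and the claim follows.
\end{proof}

\subsection{Scores and the Walk}

We define scores $V_k(u)\in\{-1,0,\dots,B\}$ of cost $s_k$. Let $V_0(x,\xi)$ be $0$ if $x\in S$ and $-1$ otherwise.

In stage $k$, a state $u$ is \emph{active} if $0\le V_k(u)<B$. A pair $(u,v)$ is \emph{open} if $u$ is active, $V_k(u)=V_k(v)$, and $|b(u,v)|\le\kappa$. This relation is symmetric. On open pairs put
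\[
\sigma=\frac1{\sqrt{1-b^2}},\qquad \nu=(1-b)\sigma=\sqrt{\frac{1-b}{1+b}},
\]
and elsewhere put $\sigma=\nu=0$. On open pairs we have $\sigma\le\rho$ and $1/\rho\le\nu\le\rho$, and $\log\nu$ is antisymmetric.

One \emph{step} from $u$ draws $v\sim u$ and proceeds as follows.
\begin{itemize}[leftmargin=*]
\item With probability $h\nu(u,v)$, move to $v$, with weight $w=1/\nu(u,v)$.
\item Otherwise stay at $u$, with weight $w=(1-h\theta)/(1-h\nu(u,v))$.
\end{itemize}
A step preserves $V_k$ and moves with probability at most $1/2$. Its weight satisfies $|\log w|\le\Lambda:=\log(2\rho)$. Let $P$ be the transition operator of a step.

To compute $V_{k+1}(u)$, use fresh coins to draw one $v\sim u$ and, separately, to take $B$ steps from $u$. Let $W$ be the product of their weights. Then $V_{k+1}(u)$ is the largest of
\begin{enumerate}[leftmargin=*]
\item $V_k(u)$,
\item $V_k(v)$, and
\item $V_k(u)+1$, provided that $u$ is active and $W\ge e^{c_1B}$.
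\end{enumerate}
This has cost $O(Bs_k)$, which is at most $s_{k+1}$.

We first show that a shallow set cannot support large scores. For a function $f$ of states, write $\bar f(x)=\E_\xi f(x,\xi)$. Let $G_k=e^{c_1BV_k}\one[V_k\ge0]$.

\begin{lemma}\label{lem:sound}
If $\varphi$ witnesses that $S$ is $(\theta,d)$-shallow, then $\bar G_k\le3^k\varphi$ for all $k\le d^{2/3}$.
\end{lemma}

\begin{proof}
The case $k=0$ holds because $\varphi\ge1$ on $S$. Assume the claim for $k$, with $k+1\le d^{2/3}$. Let $\Gamma$ be the set of points within distance $d^{2/3}$ of $S$. A nonnegative score spreads by at most one edge per stage, so $G_k$ and $G_{k+1}$ vanish outside $\Gamma$.

Let $Tf(u)$ be the expectation of $w$ times the value of $f$ after one step from $u$. By the choice of weights,
\[
Tf(u)=(1-h\theta)f(u)+h\,\E_{v\sim u}\big[\one[(u,v)\text{ open}]f(v)\big].
\]
Suppose that $f\ge0$ vanishes wherever $V_k=-1$, and that $\bar f\le3^k\varphi$. Then $Tf$ has both properties too, because $(1-h\theta)\varphi+hQ\varphi\le\varphi$ on $\Gamma$. Hence $\overline{T^BG_k}\le3^k\varphi$.

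If $u_B$ is the endpoint of the walk, then $G_k(u_B)=G_k(u)$, and so
\[
G_{k+1}(u)\le G_k(u)+G_k(v)+W\,G_k(u_B).
\]
Averaging over the coins gives $\bar G_{k+1}\le\bar G_k+Q\bar G_k+\overline{T^BG_k}$. On $\Gamma$, each term is at most $3^k\varphi$.
\end{proof}

\subsection{Near-Stationarity}

Applying Lemma~\ref{lem:calib} to each step separately would give total error $B\sqrt\eta$. The next lemma improves this to $\sqrt{\eta B}$, which is the source of the square root in our bounds.

\begin{lemma}\label{lem:stat}
In a good stage, let $F$ be the mean over fresh coins of a $\{-1,0,1\}$-valued function of one state, of cost $O(s_k)$. Then for all $j\le B$,
\[
|\E P^jF-\E F|=O(\sqrt{\eta B}),
\]
where the constant depends only on $\rho$.
\end{lemma}

\begin{proof}
Write $F_j=P^jF$ and $\nabla f(u,v)=f(v)-f(u)$, and let $D_j=h\,\E[\nu(\nabla F_j)^2]$. Let $f$ be $F_j$ or $F_j^2$.

The function $g=\sigma\nabla f/(2\rho)$ is estimable. Indeed, one run of the walk estimates $F_j$, and the product of two independent runs estimates $F_j^2$. Using the same fresh coins from $u$ and from $v$ makes the estimate of $\nabla f$ antisymmetric.

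Since $|\nabla f|\le2|\nabla F_j|$, we have $g^2\le\rho\nu(\nabla F_j)^2$. Also $\E[Pf-f]=2\rho h\,\E[(1-b)g]$. With $K=2\rho^2$, Lemma~\ref{lem:calib} gives
\begin{equation}\label{eq:step}
|\E[Pf-f]|\le K(tD_j+\eta/t)\qquad(0<t\le1).
\end{equation}

The change of $F_j$ in one step is zero with probability at least $1/2$. By Cauchy--Schwarz, its variance is at least half its second moment. Thus $D_j/2\le\E P(F_j^2)-\E F_{j+1}^2$. Applying \eqref{eq:step} with $f=F_j^2$ and $t=1/(4K)$ yields
\[
D_j/4\le\E F_j^2-\E F_{j+1}^2+4K^2\eta .
\]
These inequalities telescope. As $\eta B\le1$, we get $\sum_{j<B}D_j\le4+16K^2$. Now apply \eqref{eq:step} with $f=F_j$ and $t=\sqrt{\eta B}$, and sum over the steps.
\end{proof}

\subsection{Progress in a Good Stage}

\begin{lemma}\label{lem:progress}
There are $h,c_2,\delta,c>0$, depending only on $\eps,\alpha,\theta$, such that the following holds for large $B$. If stage $k$ is good and $\Pr[U\text{ active}]\ge\alpha/2$, then $\E V_{k+1}\ge\E V_k+c$.
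\end{lemma}

\begin{proof}
In this proof, $O(\cdot)$ hides dependence on $\eps$ and $\kappa$ only. Let $\beta>0$ be a small constant. If $\Pr[V_k(U')>V_k(U)]\ge\beta$, then the second rule gains $\beta$. So assume otherwise. By \eqref{eq:priv},
\[
\Pr[V_k(U')\ne V_k(U)]=O(\beta+\delta).
\]

Next let $p_+=\Pr[b>\kappa]$ and $p_-=\Pr[b<-\kappa]$. Lemma~\ref{lem:calib} with $g=\one[b>\kappa]-\one[b<-\kappa]$ gives
\[
(1+\kappa)p_--(1-\kappa)p_+\le2\sqrt\eta,
\]
while \eqref{eq:priv} gives $p_+\le e^\eps p_-+\delta$. Our choice of $\kappa$ ensures $1+\kappa>(1-\kappa)e^\eps$. Therefore $p_++p_-=O(\sqrt\eta+\delta)$, and
\[
\Pr[(U,U')\text{ open}]\ge\Pr[U\text{ active}]-O(\beta+\delta+\sqrt\eta).
\]

The functions $b\sigma/\rho$ and $\sigma\log\nu/\rho^2$, taken to be zero off open pairs, are estimable. Since $\nu=(1-b^2)\sigma-(1-b)b\sigma$, Lemma~\ref{lem:calib} gives
\begin{align*}
\E\nu&\ge(\theta+\zeta)\Pr[(U,U')\text{ open}]-O(\sqrt\eta),\\
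|\E[\nu\log\nu]|&=O(\sqrt\eta).
\end{align*}
By $\log y\ge1-1/y$, the weight of one step satisfies
\begin{align*}
\E[\log w\mid u,v]&=-h\nu\log\nu+(1-h\nu)\log\frac{1-h\theta}{1-h\nu}\\
&\ge h(\nu-\theta-\nu\log\nu)-2h^2\rho^2 .
\end{align*}
Put $F(u)=\one[u\text{ active}]\,\E[\log w\mid u]$. As $\nu=0$ at inactive states, these estimates combine to
\[
\E F\ge h\big(\zeta\alpha/2-O(\beta+\delta+\sqrt\eta+h)\big).
\]
Fix $\beta,\delta,h$ small enough that, for large $B$, the right side is at least $h\zeta\alpha/4=3c_1$.

Lemma~\ref{lem:stat} applies to $F/\Lambda$. Fix $c_2=\eta B$ small enough that it gives $\E P^jF\ge2c_1$ for all $j\le B$. The walk preserves being active, so
\[
\E\big[\one[U\text{ active}]\log W\big]=\sum_{j<B}\E P^jF\ge2c_1B .
\]
Since $\log W\le\Lambda B$, the third rule applies with probability at least $c_1/\Lambda$. We take $c=\min\{\beta,c_1/\Lambda\}$.
\end{proof}

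\subsection{Proof of Theorem~\ref{thm:shallow}}

Let $m=\lceil(B+1)/c+2/\eta\rceil+1$, which is $O(B)$. Choose $B=\Theta(\sqrt d)$ large enough that
\[
c_1B^2\ge d+m\log3+1 .
\]
For large $d$ we have $m\le d^{2/3}$. In the first $m$ stages, \eqref{eq:priv} is used only for functions of cost $O(s_m)=\exp(O(B\log B))$. These are within the adversary's budget when $C$ is large.

Suppose that, with probability at least $\alpha$, we have $X\in S$ and $S$ is shallow. Fix such a pair $(X,S)$ and let $k\le m$. Then $V_k(U)\ge V_0(U)=0$. By Lemma~\ref{lem:sound} and Markov's inequality, $V_k(U)=B$ has probability at most $3^me^{d-c_1B^2}\le1/2$. Hence $\Pr[U\text{ active}]\ge\alpha/2$ in each of these stages.

More than $(B+1)/c$ of the first $m$ stages are good, and scores never decrease. Lemma~\ref{lem:progress} gives $\E V_m>\E V_0+B+1$. This is impossible for scores in $[-1,B]$. \qed

\section{Putting Things Together: Proofs of the Lower Bounds}\label{sec:together}

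It remains to check that small sets and sets of low diameter are shallow.

\begin{proof}[Proof of Theorem~\ref{thm:rr}]
We may assume $\gamma<H(p)$. Define $p'<p$ by $H(p')=H(p)-\gamma/2$. Then
\[
\lambda:=2\sqrt{p'(1-p')}<2\sqrt{p(1-p)}=\sech(\eps/2),
\]
so we can fix $\theta$ strictly between the two sides.

Let $|S|\le2^{(H(p)-\gamma)n}$, and let $\Gamma$ be the set of points within distance $n^{2/3}$ of $S$. For large $n$, we have $|\Gamma|\le(n+1)^{n^{2/3}}|S|\le2^{H(p')n}$. Fact~\ref{fact:fk} gives $\|Q_\Gamma\|\le\lambda$. Define
\[
\varphi=\sum_{t\ge0}(Q_\Gamma/\theta)^t\one_\Gamma,
\]
extended by zero outside $\Gamma$. On $\Gamma$ we have $\varphi\ge1$ and $Q\varphi=\theta(\varphi-1)$. Moreover $\|\varphi\|_\infty\le\|\varphi\|_2\le2^{n/2}/(1-\lambda/\theta)\le e^n$ for large $n$. Thus $S$ is $(\theta,n)$-shallow, and Theorem~\ref{thm:shallow} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lds}]
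Increasing $\tau$ preserves usefulness. After enlarging $C$, we may therefore assume that $\tau$ exceeds any given constant. Let $\theta=\frac12\sech(\eps/2)$ and $d=\tau\log(2/\theta)$, so that $d^{2/3}\le\tau$.

If $S\subseteq\Ball_\tau(x)$, take $\varphi(z)=(2/\theta)^{\tau-|z-x|}$. Then $1\le\varphi\le e^d$ on $S$. A point within distance $d^{2/3}$ of $S$ is within distance $2\tau$ of $x$, so at most $2\tau$ of its neighbors are closer to $x$. At such a point,
\[
Q\varphi\le\Big(\frac2C\cdot\frac2\theta+\frac\theta2\Big)\varphi\le\theta\varphi
\]
once $C\ge8/\theta^2$. Every useful output is thus $(\theta,d)$-shallow, and Theorem~\ref{thm:shallow} applies.
\end{proof}

\section{A Mechanism Against Many Rounds}\label{sec:rounds}

The mechanism of \cite{GIKKM} hides the boundary of $\Ball_\tau(x)$ behind one private ball. We use $r$ private balls with increasing margins. Each of them hides the later ones until the adversary has spent a round on it.

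\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
Put $b=\min\{r,\log(2/\delta)\}$, $a=\eps/(4\sqrt{rb})$, $\kappa=\tanh(a/2)$, and $\Delta=\lfloor\tau/r\rfloor$. Independently for each $j\in[r]$, draw $\tilde x_j\gets\RR_a(x)$, which flips each bit with probability $1/(1+e^a)$. Also draw an integer $Z_j$ with $\Pr[Z_j=t]\propto e^{-a|t|}$. Let
\[
A_j=\big\{z:|z-\tilde x_j|\le|x-\tilde x_j|+Z_j+\kappa(j-\tfrac12)\Delta\big\}.
\]
The output is $\Ball_\tau(x)\cap A$, where $A=A_1\cap\dots\cap A_r$.

Each $\tilde x_j$ is $a$-SDP, and so is $|x-\tilde x_j|+Z_j$ given $\tilde x_j$. By Fact~\ref{fact:comp}, the set $A$ is $(\eps,\delta/2)$-SDP. When $b=r$, it is $\eps$-SDP.

Fix $z$ at distance $k\le\tau+1$ from $x$. Say that $A_j$ \emph{errs} on $z$ if either $k\le(j-1)\Delta$ and $z\notin A_j$, or $k\ge j\Delta$ and $z\in A_j$. The difference $|z-\tilde x_j|-|x-\tilde x_j|$ is a sum of $k$ independent signs of mean $\kappa$. An error requires this sum or $Z_j$ to deviate from its mean by $\kappa\Delta/4$. By Hoeffding's inequality, its probability is at most
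\begin{equation}\label{eq:err}
2e^{-\kappa^2\Delta^2/(32(\tau+1))}+2e^{-a\kappa\Delta/4}\le4e^{-\Omega(a^2\tau/r^2)}.
\end{equation}
Our assumption on $\tau$ makes this at most $\delta/(2qr)$. Taking $z=x$ proves usefulness.

For privacy, fix a neighbor $x'$ and a deterministic adversary, and generate $A$ from $x$. In the \emph{ideal run}, a query $z$ in round $i$ is accepted if and only if $|z-x|<i\Delta$ and $z\in A_1\cap\dots\cap A_i$. The queries of round $i$ are then independent of $A_i,\dots,A_r$. So, except with probability $\delta/2$, for every $i$ none of $A_i,\dots,A_r$ errs on a query of round $i$.

Suppose this holds, and let $z$ be a query of round $i$.
\begin{itemize}[leftmargin=*]
\item If $|z-x|<i\Delta$, then $z$ lies in $\Ball_\tau(x)$, in $\Ball_\tau(x')$, and in $A_j$ for all $j>i$.
\item If $i\Delta\le|z-x|\le\tau+1$, then $z\notin A_i$.
\item If $|z-x|>\tau+1$, then $z$ lies in neither ball.
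\end{itemize}
Hence the runs on $\Ball_\tau(x)\cap A$ and on $\Ball_\tau(x')\cap A$ both equal the ideal run. We can thus replace the center $x$ by $x'$ at an additive cost of $\delta/2$. The privacy of $A$ then lets us generate it from $x'$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:promise}]
For the first claim, the adversary in Theorem~\ref{thm:lds} has size $\poly(n)$, and its advantage $\delta$ is a constant.

For the second we may assume $\eps\le1$. Take $r=1$ above and output an obfuscation of the circuit for $\Ball_\tau(x)\cap A_1\cap R$. The noise can be sampled efficiently with negligible error. The circuits with centers $x$ and $x'$ differ only at points of $R\cap A_1$ at distance $\tau$ or $\tau+1$ from $x$. By \eqref{eq:err}, each fixed point is a differing input with probability $e^{-\Omega(\tau)}$, which is negligible.

The rest is the argument of \cite[Lemma 21 and Theorem 23]{GIKKM}. Suppose an efficient algorithm finds a differing input from the sampler's coins with inverse-polynomial probability. Running it repeatedly gives any desired polynomial number of distinct points of $R$, contrary to the hash assumption. So the two obfuscations are indistinguishable. Since $A_1$ is $\eps$-SDP, the mechanism is $\eps$-CDP.
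\end{proof}

\section{Tightness of the Square Root}\label{sec:tight}

We now prove Theorem~\ref{thm:tight}. We choose $R$ to be locally a tree and place hidden counters along its paths. When a counter reaches zero, the path is cut off after a delay. An adversary must traverse the whole delay to learn that it has entered a dead end.

\subsection{The Promise}

\begin{lemma}
Under the hypotheses of Theorem~\ref{thm:tight}, there is a nonempty $R$ with minimum degree at least $D\tau$ and no cycle of length at most $2\tau+3$.
\end{lemma}

\begin{proof}
Keep each point independently with probability $K/n$, where $K=4D\tau$. A cycle uses each coordinate an even number of times, so at most $(2k-1)!!\,n^k\le(kn)^k$ cycles of length $2k$ pass through a given point. If such a cycle is kept and $k\le\tau+1$, that point has expected degree at most $2k+K\le2K$.

Delete all points on short cycles. Conditioned on keeping a given point, the expected number of edges lost through its deletion is at most
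\[
\sum_{k=2}^{\tau+1}2K(kn)^k(K/n)^{2k-1}\le16K^4/n\le K/8 .
\]
Here successive terms shrink by a factor $O(\tau K^2/n)=o(1)$. Before the deletions, the expected number of edges is $K/2$ times the expected number of points. So some outcome has more than $K/4$ edges per point afterwards. Repeatedly removing points of degree less than $K/4$ leaves the required set.
\end{proof}

\subsection{The Mechanism}

Set
\begin{gather*}
m=\lceil\log_2(3q/\delta)\rceil,\qquad a=\frac{\eps}{20\sqrt{m\log(3/\delta)}},\\
L=1+\Big\lceil\frac{\log(6m/\delta)}{2a}\Big\rceil,\qquad J=\lceil2L/a\rceil,\qquad\Delta=5J .
\end{gather*}
The assumption on $\tau$ gives $\tau\ge(m+1)\Delta$. Let $\beta=(1+a)/(1-a)$, so that $2a\le\log\beta\le3a$.

A \emph{counter} is a Markov chain on $\{0,\dots,L\}$. It goes down with probability $(1+a)/2$ and up otherwise, staying put if the move would leave the range. Its drift is at most $-a$ at every positive value. Its expected time to reach zero is therefore at most $L/a$, and it reaches zero within $J$ steps with probability at least $1/2$.

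On input $x$, let $\mathcal T$ be the tree of points at graph distance at most $\tau+1$ from $x$, rooted at $x$. Generate $m$ independent labelings $\ell_1,\dots,\ell_m$ of $\mathcal T$. In each, the root has label $i$ with probability proportional to $\beta^i$. Each child's label is obtained from its parent's by an independent step of the counter.

A point $z$ \emph{survives} if, for every $j$, no point on the path from the root to $z$ at distance at least $j\Delta$ from $z$ has $\ell_j=0$. The output consists of the survivors of depth at most $\tau$. It always contains $x$ and lies in $\Ball_\tau(x)$.

\subsection{Deep Survivors Are Hard to Find}

\begin{lemma}\label{lem:deep}
An algorithm that makes $q$ queries to the set of all survivors in $\mathcal T$ queries a survivor of depth at least $\tau$ with probability at most $q2^{-m}$.
\end{lemma}

\begin{proof}
We may assume that the algorithm is deterministic. Answer a query $z\in\mathcal T$ as follows. For $j=1,\dots,m$ in order, \emph{$j$-inspect} the ancestors of $z$ at distance at least $j\Delta$ from it, from the root downward. If one has $\ell_j=0$, call it a \emph{$j$-failure}, stop, and reject. Accept if there is no failure.

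Let $F_j$ be the number of distinct $j$-failures in the whole run. Call $u$ \emph{$j$-tall} if some point exactly $J$ levels below $u$ passes a $j$-inspection. Let $T_j$ be the number of $j$-tall points. We claim that
\begin{equation}\label{eq:tall}
\E T_j\le2J\,\E F_j\qquad\text{and}\qquad T_j\ge4J\,F_{j+1}.
\end{equation}

For the first claim, call $u$ \emph{lucky} if it becomes $j$-tall before any $j$-failure strictly below it. Call $u$ \emph{unlucky} if there is a $j$-failure between $1$ and $J$ levels below it. Every $j$-tall point is lucky or unlucky, and at most $JF_j$ points are unlucky.

Fix all labels except $\ell_j$ strictly below $u$. Consider the hypothetical run in which all points strictly below $u$ pass their $j$-inspections. If it never $j$-inspects a point $J$ levels below $u$, then $u$ cannot be lucky. Otherwise let $v$ be the first such point. With probability at least $1/2$, the labeling $\ell_j$ has a zero on the path below $u$ down to $v$. In that case the real run follows the hypothetical one until it meets a $j$-failure below $u$, no later than the inspection of $v$. Then $u$ is unlucky and not lucky. So $\Pr[u\text{ lucky}]\le\Pr[u\text{ unlucky}]$, which proves the first claim.

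For the second claim, suppose that a query produces a $(j+1)$-failure $w$. Its path has already passed $j$-inspection down to $\Delta=5J$ levels below $w$. This gives at least $4J$ points in the subtree of $w$ that are $j$-tall. These subtrees are disjoint, since no $(j+1)$-failure is an ancestor of another.

By \eqref{eq:tall}, $\E F_{j+1}\le\E F_j/2$. As $F_1\le q$, we get $\E T_m\le4Jq2^{-m}$. Querying a survivor of depth at least $(m+1)\Delta$ makes $T_m\ge4J$, so Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tight}}

Let $x'\in R$ be adjacent to $x$. Let $P_x$ and $P_{x'}$ be the laws of the labels on $\mathcal T$ when it is rooted at $x$ and at $x'$. The tree $\mathcal T$ contains every point within graph distance $\tau$ of $x'$, so $P_{x'}$ determines the output on $x'$.

The counter is reversible with respect to the weights $\beta^{-i}$. Hence
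\[
\log\frac{P_x(\ell)}{P_{x'}(\ell)}=2\log\beta\sum_{j=1}^m\big(\ell_j(x)-\ell_j(x')\big).
\]
Under $P_x$ the summands are independent and lie in $[-1,1]$. Their conditional mean is at most $a$ if $\ell_j(x)<L$, and at most $3/4$ if $\ell_j(x)=L$. The latter event has probability at most $2(1-1/\beta)\le4a$. So each summand has mean at most $4a$. By Hoeffding's inequality, except with probability $\delta/3$, the log-ratio is at most
\[
6a\big(4am+\sqrt{2m\log(3/\delta)}\big)\le\eps .
\]
Therefore $P_x(\mathcal E)\le e^\eps P_{x'}(\mathcal E)+\delta/3$ for every event $\mathcal E$.

It remains to compare the outputs for the two roots on the same labels, drawn from $P_x$. Some label at $x$ or $x'$ is zero with probability at most $2m\beta^{1-L}\le\delta/3$. If none is, the two roots have the same survivors. Both outputs then agree with the set of survivors, except at survivors of depth at least $\tau$. By Lemma~\ref{lem:deep}, the adversary queries one with probability at most $\delta/3$. Adding the three errors proves the theorem. \qed

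\section{Conclusion and Discussion}\label{sec:conclusion}

On uniformly random bits, subexponential computational privacy permits no smaller enclosing sets than statistical privacy does, up to a factor $2^{o(n)}$. Limited adaptivity, in contrast, permits sets of size $2^{o(n)}$.

The main open problem is whether Theorem~\ref{thm:rr} holds for polynomial-size adversaries. If it does, then Question~4 of \cite{GIKKM} has a negative answer. Theorem~\ref{thm:tight} shows that a black-box proof would have to use more about the cube than its large degree. One candidate is that bit flips commute, a property that our attack never uses and our tree-like promise destroys.

It would also be interesting to find the right dependence on $r$ in Theorem~\ref{thm:rounds}, and to extend Theorem~\ref{thm:rr} to product distributions over large alphabets.

\end{document}
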